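# Sharp convergence and termination bounds for the LSQR-based null vector algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang's LSQRNV algorithm approximates a null vector of $A$ by the residuals of LSQR applied to $A^T$. Its known convergence bound involves an iteration-dependent quantity that is assumed small and is estimated only heuristically. This paper removes that quantity and its hypothesis. We work in exact arithmetic and assume that $\|A\|=1$, that no singular value lies in $(\epsilon,1/\kappa)$, and that the initial vector has a component in the numerical null space. If $\omega_i$ is the smallest angle between this space and the Krylov subspace at step $i$, then some iterate up to step $i$ makes an angle with it of sine at most $\max\{\kappa\epsilon,\sqrt2\sin\omega_i\}$. The constant $\sqrt2$ is optimal, and the level $\kappa\epsilon$ is optimal up to a factor $\sqrt{1+\kappa^2\epsilon^2}$. A sharp bound for each individual iterate is also derived. Furthermore, the smallest tolerance that guarantees termination is shown to be asymptotically $\epsilon\sqrt{\pi\kappa/2}$ as $\kappa\to\infty$ and $\kappa\epsilon\to0$. A change to the scalar recurrences gives termination for every tolerance at least $\epsilon$.

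**Key words.** null vector, numerical null space, LSQR algorithm, convergence, attainable accuracy, stopping criterion

**MSC codes.** 65F10, 65F15, 15A18

## 1. Introduction

Numerical null vectors are needed to decide the rank of a matrix, to describe linear constraints, and to compute cohomology groups. When a sparse factorization of $A\in\mathbb R^{M\times N}$ is affordable, they can be extracted from it [6, 7]. Otherwise one turns to iterative methods. Kressner and Shao [9] analyze a randomized small-block Lanczos method, and Epperly, Park, and Nakatsukasa [5] use a randomized preconditioned eigensolver for tall matrices.

Least squares solvers offer an alternative that needs very little storage. Choi [3] obtains null vectors as least squares residuals. Avron, Druinsky, and Toledo [1] use the forward error of LSQR [12] to approximate the smallest singular vector, and support this by experiments. Recently, Huang [8] has proposed LSQRNV, whose iterates $x_i$ are the LSQR residuals for $\min_u\|y-A^Tu\|$, and its deflated extension LSQRNS.

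Let $\|A\|=1$, let the singular values have a gap $(\epsilon,1/\kappa)$, and let $\theta_i$ be the angle between $x_i$ and the numerical null space. The main convergence result [8, Theorem 3.2] states that if $\theta_0<\pi/2$ and $\Delta_i\epsilon^2<1$, then

$$
\sin\theta_i\le\frac{2\tan\theta_0}{1-\Delta_i\epsilon^2}\left(\frac{\kappa-1}{\kappa+1}\right)^i+\frac{2\sqrt{\Delta_i}\,\epsilon}{1-\Delta_i\epsilon^2}. \tag{1.1}
$$

To our knowledge, this is the best available bound for these iterates. The scalar $\Delta_i$ depends on the residual polynomial of the iteration itself, and the estimate $\Delta_i\lesssim\kappa^2$ in [8] is heuristic. Thus (1.1) gives no a priori guarantee of accuracy or termination.

In this paper, we compare $\theta_i$ with the smallest angle $\omega_i$ attained in the whole Krylov subspace. In exact arithmetic, assuming only the gap and $\theta_0<\pi/2$, Theorem 3.4 shows that

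$$
\sin\omega_i\le\min_{j\le i}\sin\theta_j\le\max\{\kappa\epsilon,\ \sqrt2\,\sin\omega_i\}. \tag{1.2}
$$

So the best iterate is within a factor $\sqrt2$ of the best Krylov vector until the accuracy $\kappa\epsilon$ is reached, whatever the nullity and the singular value distribution. The same theorem bounds each individual $\theta_i$, and it implies (1.1).

We then study the stopping criterion $\|Ax_i\|\le\tau\|x_i\|$. The discussion in [8, section 3] suggests that $\tau\gtrsim\epsilon$ suffices. We prove that termination is guaranteed when

$$
\tau\ge\tau_*:=\epsilon\left(\frac{\pi}{2\arctan\sqrt{\kappa^{-2}-\epsilon^2}}\right)^{1/2}, \tag{1.3}
$$

and that this threshold is asymptotically optimal as $\kappa\to\infty$ and $\kappa\epsilon\to0$. In that regime $\tau_*\sim\epsilon\sqrt{\pi\kappa/2}$, so no fixed multiple of $\epsilon$ is safe. We also show how a standard negative curvature test removes this restriction.

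Section 2 recalls LSQRNV. Section 3 establishes the convergence bounds, and section 4 treats termination. Section 5 gives the extremal examples, and section 6 concludes.

## 2. The LSQRNV algorithm

Throughout, arithmetic is exact and norms are Euclidean. We assume that the singular values of $A$, padded with zeros if $M<N$, satisfy

$$
1=\sigma_1\ge\dots\ge\sigma_\ell\ge1/\kappa>\epsilon\ge\sigma_{\ell+1}\ge\dots\ge\sigma_N,\qquad \kappa>1,\quad\epsilon>0. \tag{2.1}
$$

In [8], $\kappa=1/\sigma_\ell$ and $\epsilon=\sigma_{\ell+1}$. We write

$$
H=A^TA,\qquad a=\epsilon^2,\qquad b=\kappa^{-2},\qquad \delta=\kappa\epsilon=\sqrt{a/b}<1.
$$

The numerical null space $\mathcal N_\epsilon$ is the invariant subspace of $H$ for its eigenvalues in $[0,a]$. Let $P$ be the orthogonal projector onto it, and let $Q=I-P$. The initial vector $y$ has unit length, and we assume $Py\ne0$.

Lanczos bidiagonalization with $v_1=y$ produces orthonormal bases $V_{i+1}=[v_1,\dots,v_{i+1}]$ of $\mathcal V_{i+1}=\mathcal K_{i+1}(H,y)$ and $U_i=[u_1,\dots,u_i]$ of $\mathcal U_i=A\mathcal V_i$. They satisfy

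$$
A^TU_i=V_{i+1}B_i,\qquad AV_{i+1}=U_{i+1}L_i^T,\qquad L_i=[B_i,\ \alpha_{i+1}e_{i+1}]. \tag{2.2}
$$

Here $B_i\in\mathbb R^{(i+1)\times i}$ is lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_i$ and subdiagonal $\beta_1,\dots,\beta_i$.

Let $\nu$ be the dimension of the largest Krylov subspace. We consider the steps $0\le i<\nu$, which give all the nonzero iterates. For these steps the $\alpha_j,\beta_j$ in $B_i$ are positive. If $\alpha_{i+1}=0$, we put $u_{i+1}=0$.

The iterate $x_i$ is the component of $y$ orthogonal to the $i$-dimensional subspace $\mathcal S_i=H\mathcal V_i=A^T\mathcal U_i$. We use the following standard properties of LSQR [8, 12]:

$$
\mathcal V_{i+1}=\mathcal S_i\oplus\operatorname{span}\{x_i\},\qquad x_i\perp\mathcal S_i,\qquad Ax_i\in\operatorname{span}\{u_{i+1}\}, \tag{2.3}
$$

$$
x_i=\psi_i(H)y,\qquad \psi_i(\lambda)=\prod_{j=1}^i\left(1-\frac{\lambda}{\sigma_j(B_i)^2}\right). \tag{2.4}
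$$

LSQRNV updates the direction of $x_i$ by a two-term recurrence and stops when

$$
\rho_i:=\|Ax_i\|/\|x_i\|\le\tau. \tag{2.5}
$$

We apply this test from $i=0$ on. LSQRNS reports full column rank if, in its first cycle, $\|x_i\|$ drops to $0.001/\sqrt{N+1}$ before (2.5) is met.

Define

$$
\theta_i=\angle(\mathcal N_\epsilon,x_i),\qquad \omega_i=\min_{0\ne w\in\mathcal V_{i+1}}\angle(\mathcal N_\epsilon,w).
$$

Since $\mathcal V_\nu$ is invariant under $H$, it contains $Py$. Hence $\omega_{\nu-1}=0$.

The classical estimate of $\omega_i$ [13] takes $w=T_i\big(((1+b)I-2H)/(1-b)\big)y$, where $T_i$ is the Chebyshev polynomial. It gives

$$
\tan\omega_i\le2\tan\theta_0\left(\frac{\tilde\kappa-1}{\tilde\kappa+1}\right)^i,\qquad \tilde\kappa=\kappa\sqrt{\frac{1-\epsilon^2}{1-\delta^2}}. \tag{2.6}
$$

Consequently, for every $s>0$, we have $\sin\omega_i\le s$ for some $i\le K(s)$, where

$$
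K(s)=\max\left\{0,\left\lceil\frac{\tilde\kappa}{2}\ln\frac{2\tan\theta_0}{s}\right\rceil\right\}. \tag{2.7}
$$

## 3. Convergence and accuracy analysis of LSQRNV

The analysis measures how close $\mathcal S_i$ comes to $\mathcal N_\epsilon$. For $i\ge1$, put

$$
\eta_i=\max_{d\in\mathcal S_i,\ \|d\|=1}\|Pd\|,\qquad\qquad \gamma=\frac{\delta^2-\epsilon^2}{2-\delta^2-\epsilon^2}.
$$

Note that $0<\gamma\le\delta^2/(2-\delta^2)$. We begin with three lemmas.

**Lemma 3.1.** *For $1\le i<\nu$, we have $\sin^2\theta_i\le\sin^2\omega_i+\eta_i^2$. Equality holds if $\dim\mathcal N_\epsilon=1$.*

*Proof.* By (2.3), every unit vector of $\mathcal V_{i+1}$ has the form $w=\xi_1x_i/\|x_i\|+\xi_2d$, where $d\in\mathcal S_i$ is a unit vector and $\xi_1^2+\xi_2^2=1$. Therefore

$$
\|Pw\|\le|\xi_1|\cos\theta_i+|\xi_2|\eta_i\le(\cos^2\theta_i+\eta_i^2)^{1/2}.
$$

Maximizing over $w$ proves the inequality.

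If one unit vector spans $\mathcal N_\epsilon$, its projections onto $\mathcal V_{i+1}$, $\operatorname{span}\{x_i\}$ and $\mathcal S_i$ have lengths $\cos\omega_i$, $\cos\theta_i$ and $\eta_i$. Equality then follows from Pythagoras' theorem. ∎

The next lemma exploits $\mathcal S_i=H\mathcal V_i$. If $Hq$ has a sizable component in $\mathcal N_\epsilon$, then a combination of $q$ and $Hq$ is very close to $\mathcal N_\epsilon$.

**Lemma 3.2.** *For $1\le i<\nu$, the following hold.*

(i) $\eta_i\le\epsilon/\sigma_{\min}(B_i)$.

(ii) $\eta_i^2\le\gamma^2/(\gamma^2+\tan^2\omega_i)$.

(iii) *If $\sigma_{\min}(B_i)\ge1/\kappa$ and $\eta_i^2\ge\delta^2/2$, then $\sin^2\omega_i+\eta_i^2\le\delta^2$.*

*Proof.* We may assume $\eta:=\eta_i>0$. Choose a unit vector $d=Hq$ with $q\in\mathcal V_i$ and $\|Pd\|=\eta$. A subscript $\lambda$ denotes the component in the eigenspace of $H$ for $\lambda$, so that $d_\lambda=\lambda q_\lambda$.

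Since $Aq\in\mathcal U_i$ and $A^T(Aq)=d$, relation (2.2) gives

$$
\frac1{\sigma_{\min}(B_i)^2}\ge\|Aq\|^2=\sum_{\lambda>0}\frac{\|d_\lambda\|^2}{\lambda}\ge\frac{\eta^2}{a}+\sum_{\lambda\ge b}\frac{\|d_\lambda\|^2}{\lambda}. \tag{3.1}
$$

This proves (i).

For $0\le\mu\le1$, let $w=(bI-\mu H)q\in\mathcal V_{i+1}$. If $\lambda\le a$, then $b-\mu\lambda\ge(\delta^{-2}-\mu)\lambda$. Hence

$$
\|Pw\|\ge(\delta^{-2}-\mu)\eta,\qquad \|Qw\|^2=\sum_{\lambda\ge b}(b/\lambda-\mu)^2\|d_\lambda\|^2. \tag{3.2}
$$

Moreover, $\tan\omega_i\le\|Qw\|/\|Pw\|$.

For (ii), take $\mu=(1+b)/2$. Since $b/\lambda\in[b,1]$ in the last sum,

$$
\tan\omega_i\le\frac{(1-b)/2}{\delta^{-2}-(1+b)/2}\cdot\frac{\sqrt{1-\eta^2}}{\eta}=\gamma\,\frac{\sqrt{1-\eta^2}}{\eta}.
$$

This is equivalent to (ii).

For (iii), take $\mu=1-\eta^2/\delta^2$. By (3.1) and the hypotheses,

$$
0\le\sum_{\lambda\ge b}\frac b\lambda\|d_\lambda\|^2\le\mu\le\frac12.
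$$

For $\xi\in[0,1]$ we have $(\xi-\mu)^2\le(1-2\mu)\xi+\mu^2$. Inserting this and $\eta^2=\delta^2(1-\mu)$ into (3.2) yields

$$
\|Qw\|^2\le(1-2\mu)\mu+\mu^2(1-\eta^2)=\mu(1-\mu)(1-\mu\delta^2),
$$

$$
\|Pw\|^2\ge\delta^{-2}(1-\mu)(1-\mu\delta^2)^2.
$$

Thus $\tan^2\omega_i\le\mu\delta^2/(1-\mu\delta^2)$, that is, $\sin^2\omega_i\le\mu\delta^2=\delta^2-\eta^2$. ∎

Once a singular value of $B_i$ has entered the gap, bound (i) deteriorates. The third lemma shows that an accurate iterate occurs at the moment of entry. We regard $B_0$ as having no singular values.

**Lemma 3.3.** *Let $1\le k<\nu$. If $B_k$ has more singular values below $1/\kappa$ than $B_{k-1}$, then*

$$
\min\{\sin\theta_{k-1},\sin\theta_k\}\le\delta.
$$

*Proof.* The matrix $B_{k-1}^TB_{k-1}$ is the leading block of $B_k^TB_k$. By interlacing, the two counts differ by exactly one. Hence (2.4) gives $\psi_{k-1}(z)\psi_k(z)<0$ for all $z\in(a,b)$ sufficiently close to $b$.

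Fix such a $z$, and choose $t\in(0,1)$ so that

$$
(1-t)\psi_{k-1}(\lambda)+t\psi_k(\lambda)=(\lambda-z)\chi(\lambda)
$$

for a polynomial $\chi$ of degree $k-1$. Put

$$
x=(1-t)x_{k-1}+tx_k,\qquad q=\chi(H)y=(H-zI)^{-1}x,\qquad p=x_{k-1}-x_k.
$$

Both $Hq$ and $p$ lie in $\mathcal S_k$, so they are orthogonal to $x_k$.

The polynomial $\lambda\chi+t(\psi_{k-1}-\psi_k)$ vanishes at zero, and its terms of degree $k$ cancel. Therefore $Hq+tp$ lies in $\mathcal S_{k-1}$ and is orthogonal to $x_{k-1}$. It follows that

$$
x^THq=(1-t)x_{k-1}^THq=-t(1-t)x_{k-1}^Tp=-t(1-t)\|p\|^2. \tag{3.3}
$$

On the other hand, $\lambda/(\lambda-z)$ is at least $1$ for $\lambda\ge b$, and at least $-a/(z-a)$ for $0\le\lambda\le a$. Hence

$$
x^THq=x^TH(H-zI)^{-1}x\ge\|x\|^2-\frac z{z-a}\|Px\|^2. \tag{3.4}
$$

Combining (3.3), (3.4) and the convexity of $\|P\,\cdot\|^2$, we obtain

$$
\begin{aligned}
(1-t)\|Px_{k-1}\|^2+t\|Px_k\|^2&\ge\|Px\|^2\ge\Big(1-\frac az\Big)\big(\|x\|^2+t(1-t)\|p\|^2\big)\\
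&=\Big(1-\frac az\Big)\big((1-t)\|x_{k-1}\|^2+t\|x_k\|^2\big).
\end{aligned}
$$

Thus $\max\{\cos^2\theta_{k-1},\cos^2\theta_k\}\ge1-a/z$. Letting $z\uparrow b$ completes the proof. ∎

We can now state the main result.

**Theorem 3.4.** *Assume (2.1) and $Py\ne0$. Then, for $1\le i<\nu$,*

$$
\sin^2\omega_i\le\sin^2\theta_i\le\sin^2\omega_i+\min\left\{\frac{\gamma^2}{\gamma^2+\tan^2\omega_i},\ \frac{\epsilon^2}{\sigma_{\min}(B_i)^2}\right\}. \tag{3.5}
$$

*Furthermore, for $0\le i<\nu$,*

$$
\sin\omega_i\le\min_{0\le j\le i}\sin\theta_j\le\max\{\kappa\epsilon,\ \sqrt2\,\sin\omega_i\}. \tag{3.6}
$$

*In particular, $\sin\theta_j\le\kappa\epsilon$ for some $j\le K(\kappa\epsilon/\sqrt2)$, with $K$ defined in (2.7).*

*Proof.* The lower bounds hold because $x_j\in\mathcal V_{i+1}$ for $j\le i$. The upper bound in (3.5) follows from Lemma 3.1 and Lemma 3.2(i)–(ii).

For $i=0$, (3.6) is clear since $\theta_0=\omega_0$. Let $i\ge1$, and suppose first that $\sin^2\omega_i>\delta^2/2$. Then $\tan^2\omega_i>\delta^2/(2-\delta^2)\ge\gamma$, so

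$$
\frac{\gamma^2}{\gamma^2+\tan^2\omega_i}\le\frac{\gamma}{1+\gamma}\le\frac{\delta^2}2<\sin^2\omega_i.
$$

By (3.5), $\sin^2\theta_i\le2\sin^2\omega_i$.

Suppose next that $\sin^2\omega_i\le\delta^2/2$. There are three cases.

- If $\sigma_{\min}(B_i)<1/\kappa$, apply Lemma 3.3 to the first $k\le i$ with $\sigma_{\min}(B_k)<1/\kappa$.
- If $\eta_i^2\le\delta^2/2$, Lemma 3.1 gives $\sin\theta_i\le\delta$.
- Otherwise, Lemma 3.1 and Lemma 3.2(iii) give $\sin\theta_i\le\delta$.

This proves (3.6). The last assertion follows from (2.7). ∎

By (3.5), $\sin^2\theta_i$ exceeds the optimal value $\sin^2\omega_i$ by at most $\gamma^2\cot^2\omega_i$, where $\gamma\approx\delta^2/2$ for large $\kappa$ and small $\delta$. So every iterate is almost optimal as long as $\sin\omega_i\gg\delta$.

Later iterates may move away from $\mathcal N_\epsilon$. However, Lemma 3.3 shows that the accuracy $\delta$ returns whenever a further singular value of $B_k$ passes below $1/\kappa$. This gives a rigorous statement about the oscillations observed in [8].

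*Remark 3.5.* Theorem 3.4 implies (1.1). In [8], $\Delta_i$ is the maximum of $|\psi(\lambda)-1|/\lambda$ over $[0,a]$ and over $\psi\in\{\psi_i,\hat\psi_i\}$. Here $\hat\psi_i$ minimizes $\|\psi(H)Qy\|$ subject to $\deg\psi\le i$ and $\psi(0)=1$.

When $\Delta_i\epsilon^2<1$, the trial vector $\hat\psi_i(H)y$ shows that $\sin\omega_i$ is at most the first term of (1.1). By (2.4),

$$
\Delta_i\ge|\psi_i'(0)|\ge\sigma_{\min}(B_i)^{-2}.
$$

Hence (3.5) gives (1.1) with the second term reduced to $\sqrt{\Delta_i}\,\epsilon$, and with the sum replaced by a root sum of squares.

## 4. Termination

Theorem 3.4 guarantees an accurate iterate, but the criterion (2.5) need not accept it. We now compare $\rho_j$ with the smallest residual available in the Krylov subspace,

$$
\zeta_i=\min_{w\in\mathcal V_{i+1},\ \|w\|=1}\|Aw\|=\sigma_{\min}(L_i).
$$

Evaluating $\|Aw\|$ at a unit vector attaining $\omega_i$ gives

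$$
\zeta_i^2\le a+\sin^2\omega_i. \tag{4.1}
$$

### 4.1. The termination threshold

The following lemma is a form of the classical fact that an orthogonal polynomial has at most one zero in a gap of its measure [15].

**Lemma 4.1.** *Let $i<\nu$ and $\alpha_{i+1}\ne0$. Let $J_k$ be the leading $k\times k$ block of $L_i^TL_i$, where $1\le k\le i+1$. For every real $s$, the matrix $J'=J_k+se_ke_k^T$ has at most one eigenvalue in $(a,b)$, counted with multiplicity.*

*Proof.* Otherwise, the span of two corresponding orthonormal eigenvectors contains a unit vector $f$ with $f_k=0$. By (2.2), $u=U_kf$ satisfies $AA^Tu=U_kJ'f$. Hence

$$
\big\|\big(AA^T-\tfrac{a+b}2I\big)u\big\|<\tfrac{b-a}2.
$$

This is impossible, because $AA^T$ has no eigenvalue in $(a,b)$. ∎

Define the increasing function

$$
F(z)=\frac{\pi z}{2\arctan\sqrt{b-z}},\qquad a\le z<b.
$$

It satisfies $F(a)=\tau_*^2$ and tends to infinity as $z\uparrow b$.

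The next theorem is an analogue of the improved Cheeger inequality of Kwok et al. [10], in that a spectral gap limits the loss from restricting to special test vectors. The cosine vector in its proof is modeled on the eigenvector of the uniform path, which also solves the related extremal problem in [2].

**Theorem 4.2.** *Assume (2.1), and let $0\le i<\nu$ and $\zeta_i<1/\kappa$. Then*

$$
\min_{0\le j\le i}\rho_j^2\le F\big(\max\{\epsilon^2,\zeta_i^2\}\big). \tag{4.2}
$$

*Proof.* If $\alpha_{i+1}=0$, then $Ax_i=0$, so assume $\alpha_{i+1}\neq0$. By continuity, it suffices to prove $\min_j\rho_j^2\le F(z)$ for each $z$ with $\max\{a,\zeta_i^2\}<z<b$.

*Reduction to an eigenvector.* Let $k\le i+1$ be the first index for which $J_k-zI$ is not positive definite. The Schur complement of its last entry provides $s\ge0$ such that $J'=J_k+se_ke_k^T$ has smallest eigenvalue $z$. By Lemma 4.1, all other eigenvalues of $J'$ are at least $b$.

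Let $J'f=zf$ with $f\ne0$. Then

$$
0\le f^TJ_kf=z\|f\|^2-sf_k^2. \tag{4.3}
$$

By (2.2) and (2.3), for $1\le j\le k$,

$$
|f_j|\,\|Ax_{j-1}\|=|(U_kf)^TAx_{j-1}|\le(f^TJ_kf)^{1/2}\|x_{j-1}\|\le\sqrt z\,\|f\|\,\|x_{j-1}\|.
$$

It therefore suffices to show that

$$
\max_j\frac{f_j^2}{\|f\|^2}\ge\frac2\pi\arctan\sqrt{b-z}. \tag{4.4}
$$

This is clear for $k=1$, so let $k\ge2$.

After a diagonal similarity with entries $\pm1$, the off-diagonal entries of $J'$ are negative, and $f$ may be taken positive. Denote the entrywise product by $\circ$. Since $(J'-zI)f=0$, every $g\in\mathbb R^k$ satisfies

$$
E(g):=(g\circ f)^T(J'-zI)(g\circ f)=\sum_{j<k}|J'_{j,j+1}|\,f_jf_{j+1}(g_j-g_{j+1})^2. \tag{4.5}
$$

*Two test vectors.* Scale $f$ so that the numbers $w_j=\arctan f_j^2$ sum to $\pi/2$. Put

$$
w_*=\max_jw_j,\qquad t_j=2(w_1+\dots+w_j),\qquad m_j=t_{j-1}+w_j,
$$

so that $t_0=0$ and $t_k=\pi$. Define

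$$
g_j=\frac{\cos t_{j-1}+\cos t_j}2=\cos m_j\cos w_j,\qquad
h_j=(-1)^j\,\frac{\cos t_{j-1}-\cos t_j}2=(-1)^j\sin m_j\sin w_j.
$$

Both $|g_j-g_{j+1}|$ and $|h_j-h_{j+1}|$ equal $(\cos t_{j-1}-\cos t_{j+1})/2$. Hence $E(g)=E(h)$ by (4.5).

Telescoping gives

$$
\sum_jf_j^2g_j=\frac12\sum_j(\sin t_j-\sin t_{j-1})=0,
$$

$$
\sum_j\sin2w_j\cos2m_j=\frac12\sum_j(\sin2t_j-\sin2t_{j-1})=0.
$$

The first identity says that $g\circ f\perp f$. Thus $E(g)\ge(b-z)G$, where $G=\|g\circ f\|^2$. The second identity shows that

$$
G=\sum_j\sin w_j\cos w_j\cos^2m_j=\sum_j\sin w_j\cos w_j\sin^2m_j=\frac12\sum_jf_j^2\cos^2w_j.
$$

Consequently,

$$
G\ge\tfrac12\|f\|^2\cos^2w_*>0,\qquad
\|h\circ f\|^2=\sum_j\tan^2w_j\,\sin w_j\cos w_j\sin^2m_j\le G\tan^2w_*.
$$

*Conclusion.* Suppose that $w_*\le\pi/4$. Since $|h_k|=\sin^2w_k$, relation (4.3) gives

$$
sf_k^2h_k^2\le z\|f\|^2\sin^4w_*\le2zG\tan^2w_*\sin^2w_*\le zG\tan^2w_*.
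$$

Using $\|J_k\|\le1$, we arrive at

$$
(b-z)G\le E(h)\le(1-z)\|h\circ f\|^2+sf_k^2h_k^2\le G\tan^2w_*.
$$

Thus $w_*\ge\arctan\sqrt{b-z}$. This inequality is trivially true when $w_*>\pi/4$.

Finally, convexity gives $\tan w_j\le(w_j/w_*)\tan w_*$. Therefore

$$
\max_j\frac{f_j^2}{\|f\|^2}=\frac{\tan w_*}{\sum_j\tan w_j}\ge\frac{2w_*}\pi,
$$

which proves (4.4). ∎

**Corollary 4.3.** *Assume (2.1) and $Py\ne0$. If $\tau\ge\tau_*$, then LSQRNV meets the criterion (2.5) at a nonzero iterate.*

*If $\tau>\tau_*$, let $z_\tau\in(a,b)$ solve $F(z_\tau)=\tau^2$. Then LSQRNV stops within $K(\sqrt{z_\tau-a})$ steps. Moreover, for every $i\ge1$ up to and including the stopping step,*

$$
\|x_i\|\ge(1-a/z_\tau)(1-\delta^2)^{i-1}\cos\theta_0. \tag{4.6}
$$

*Proof.* By (4.1), $\zeta_{\nu-1}^2\le a$, so the first assertion follows from Theorem 4.2.

For $\tau>\tau_*$, that theorem shows that the algorithm stops no later than the first $i$ with $\zeta_i^2\le z_\tau$. The step count follows from (4.1) and (2.7).

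If step $i\ge1$ is reached, then $\zeta_{i-1}^2>z_\tau$. Hence all eigenvalues of

$$
B_i^TB_i=L_{i-1}^TL_{i-1}+\beta_i^2e_ie_i^T
$$

exceed $z_\tau$. By Lemma 4.1, at most one of them is below $b$. Thus (2.4) gives $\psi_i\ge(1-a/z_\tau)(1-\delta^2)^{i-1}$ on $[0,a]$, and (4.6) follows from $\|x_i\|\ge\|\psi_i(H)Py\|$. ∎

Bound (4.6) is an a priori version of the lower bound on $\|x_i\|$ on which the nullity test of LSQRNS relies.

### 4.2. A shifted recurrence

The factor $\sqrt{\pi\kappa/2}$ can be avoided by searching for a direction of nonpositive curvature of $H-\tau^2I$. This device is well known for CG [14] and MINRES [11]. Combined with the differential stationary qd transform [4], it changes only the scalars in LSQRNV.

Start with $\hat x_0=y$, $c_0=\varphi_0=1$, $\xi_0=\tau^2$ and $D_0=\alpha_1^2-\tau^2$. While $D_{i-1}>0$ and $\beta_i\ne0$, compute

$$
\begin{gathered}
(c_i,s_i)=\frac{(c_{i-1}D_{i-1},\ -\alpha_i\beta_i)}{\sqrt{c_{i-1}^2D_{i-1}^2+\alpha_i^2\beta_i^2}},\qquad \hat x_i=s_i\hat x_{i-1}+c_iv_{i+1},\qquad \varphi_i=s_i\varphi_{i-1},\\
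\xi_i=\tau^2+\beta_i^2\,\xi_{i-1}/D_{i-1},\qquad D_i=\alpha_{i+1}^2-\xi_i.
\end{gathered} \tag{4.7}
$$

Return $\hat x_i$ as soon as $D_i\le0$. For $\tau=0$, these are the recurrences of [8, Algorithm 2.1].

**Proposition 4.4.** *Assume (2.1), $Py\ne0$ and $\tau\ge\epsilon$. Then (4.7) returns a unit vector with $\|A\hat x_i\|\le\tau$ at the first step $i$ for which $\mathcal V_{i+1}$ contains such a vector. Moreover, $|\varphi_j|\ge\cos\theta_0$ for all $j\le i$. If $\tau>\epsilon$, then $i\le K(\sqrt{\tau^2-\epsilon^2})$.*

*Proof.* Put $H_\tau=H-\tau^2I$. The recurrences give

$$
D_j=\alpha_{j+1}^2+\beta_j^2-\tau^2-\alpha_j^2\beta_j^2/D_{j-1}.
$$

So $D_0,\dots,D_j$ are the pivots of the tridiagonal matrix $V_{j+1}^TH_\tau V_{j+1}=L_jL_j^T-\tau^2I$. The first nonpositive pivot therefore occurs at the first $i$ with $\zeta_i\le\tau$. Its existence and the step count follow from (4.1) and (2.7).

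By induction, $\|\hat x_j\|=1$, $y^T\hat x_j=\varphi_j$, and

$$
H_\tau\hat x_j\perp\mathcal V_j,\qquad v_{j+1}^TH_\tau\hat x_j=c_jD_j.
$$

Indeed, the only new orthogonality condition at step $j$ is $s_jc_{j-1}D_{j-1}+c_j\alpha_j\beta_j=0$. This holds by (4.7), and it also yields the second relation. Hence $\|A\hat x_i\|^2=\tau^2+c_i^2D_i\le\tau^2$.

The bound on $\varphi_j$ is the usual Chebyshev–Markov–Stieltjes argument [15]. Write $\hat x_j=\tilde\psi(H)y$ with $\deg\tilde\psi=j$. For a root $z$ of $\tilde\psi$, we have $\hat x_j=(H-zI)q$ with $q\neq0$ in the complexification of $\mathcal V_j$. Then

$$
0=q^*H_\tau\hat x_j=\|H_\tau q\|^2-(z-\tau^2)\,q^*H_\tau q.
$$

Since $H_\tau$ is positive definite on $\mathcal V_j$, every root is real and exceeds $\tau^2$. Thus $|\tilde\psi|\ge|\tilde\psi(\tau^2)|$ on $[0,a]$.

Also, $\hat x_j-\tilde\psi(\tau^2)y\in H_\tau\mathcal V_j$ is orthogonal to $\hat x_j$, which gives $1=\tilde\psi(\tau^2)\varphi_j$. Therefore $1\ge\|P\hat x_j\|\ge\cos\theta_0/|\varphi_j|$. ∎

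## 5. Extremal examples

We now show that the bounds above are sharp.

**Example 5.1 (equality in (3.5), and the constant $\sqrt2$).** Let $A=\operatorname{diag}(1,1/\kappa,\epsilon)$. For $s>0$, put

$$
d=\big(\sqrt{1-\delta^2},\ \sqrt{1-\epsilon^2},\ s\big)^T,
$$

and let $y$ be the normalization of $H^{-1}d$. Then $\mathcal S_1=\operatorname{span}\{d\}$, and $\mathcal V_2$ consists of the vectors $w=\chi(bH^{-1})d$ with $\deg\chi\le1$. For these vectors,

$$
\|Pw\|=s|\chi(\delta^{-2})|,\qquad \|Qw\|^2=(1-\delta^2)\chi(b)^2+(1-\epsilon^2)\chi(1)^2.
$$

Linear interpolation gives

$$
(\delta^2-\epsilon^2)\chi(\delta^{-2})=(1-\epsilon^2)\chi(1)-(1-\delta^2)\chi(b).
$$

Apply the Cauchy–Schwarz inequality, which is an equality for $\chi(1)=-\chi(b)$. We obtain

$$
\tan^2\omega_1=\frac{\gamma^2(2-\delta^2-\epsilon^2)}{s^2},\qquad
\eta_1^2=\frac{s^2}{s^2+2-\delta^2-\epsilon^2}=\frac{\gamma^2}{\gamma^2+\tan^2\omega_1}.
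$$

By Lemma 3.1, the upper bound in (3.5) is attained at $i=1$ for all $\kappa$ and $\epsilon$ and every $\omega_1\in(0,\pi/2)$.

In addition,

$$
\tan^2\theta_0=\frac{\epsilon^4(1-\delta^2)+\delta^4(1-\epsilon^2)}{s^2}.
$$

Fix $t>1/2$, choose $s$ so that $\tan^2\omega_1=t\delta^2$, and let $\kappa\to\infty$ and $\delta\to0$. Then

$$
\frac{\sin^2\theta_0}{\delta^2}\to2t,\qquad \frac{\sin^2\theta_1}{\delta^2}\to t+\frac1{4t}\in(1,2t).
$$

So $\min_{j\le1}\sin\theta_j$ eventually exceeds $\delta$, and its ratio to $\sin\omega_1$ tends to $(1+1/(4t^2))^{1/2}$. Letting $t\downarrow1/2$ shows that $\sqrt2$ cannot be reduced in (3.6).

**Example 5.2 (the attainable accuracy).** Take the same $A$, and let $y$ be the normalization of

$$
\big(t,\ \delta/(1-b),\ 1/(1-a)\big)^T,\qquad t>0.
$$

The nonzero iterates are $x_0,x_1,x_2$.

Since $x_2\perp Hy,H^2y$, its entries are proportional to $\big(\lambda_ky_k\prod_{l\ne k}(\lambda_k-\lambda_l)\big)^{-1}$, where $(\lambda_1,\lambda_2,\lambda_3)=(1,b,a)$. The ratio of its second entry to its third has modulus $\delta$, so $\tan\theta_2\ge\delta$.

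As $t\to\infty$, we have $\theta_0\to\pi/2$, and the root of $\psi_1$ tends to $1$. Hence the same ratio for $x_1$ tends to $\delta$. Therefore, for all $\kappa$ and $\epsilon$,

$$
\liminf_{t\to\infty}\ \min_j\sin\theta_j\ge\frac{\delta}{\sqrt{1+\delta^2}}.
$$

Thus the level $\kappa\epsilon$ in Theorem 3.4 is optimal up to the factor $\sqrt{1+\kappa^2\epsilon^2}$, even when all iterates are considered.

**Example 5.3 (the termination threshold).** Let

$$
r=\left\lfloor\frac{\pi}{2\arctan(1/\kappa)}\right\rfloor,
$$

so that $2\le r\le2\kappa$. Let $\Lambda$ be the $r\times r$ tridiagonal matrix with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $1$. Set

$$
J=aI+\frac{1-a}{4\cos^2(\pi/2r)}\,\Lambda .
$$

Its eigenvalues are

$$
\lambda_k=a+(1-a)\frac{\sin^2(k\pi/2r)}{\cos^2(\pi/2r)},\qquad 0\le k<r.
$$

Thus $\lambda_0=a$, $\lambda_{r-1}=1$, and $\lambda_k\ge\max\{b,k^2/r^2\}$ for $k\ge1$. The unit eigenvectors are discrete cosine vectors with alternating signs. Their squared entries equal $1/r$ for $k=0$ and are at most $2/r$ otherwise.

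Let $A$ be the upper bidiagonal matrix with positive nonzero entries such that $AA^T=J$, and take $y=e_1$. Then (2.1) holds, $Py\ne0$, and $U_r=V_r=I$. By (2.3), $x_j$ is a multiple of $A^{-1}e_{j+1}$. Hence, for $0\le j<r$,

$$
\rho_j^{-2}=(J^{-1})_{j+1,j+1}\le\frac1{ra}+\frac2r\sum_{k\ge1}\frac{r^2}{k^2}=\frac1{ra}+\frac{\pi^2r}3\le\frac{1+14\delta^2}{ra}.
$$

The next residual $x_r$ is zero. So no nonzero iterate satisfies (2.5) if

$$
\tau<\epsilon\sqrt{r/(1+14\delta^2)}. \tag{5.1}
$$

By concavity of the arctangent, $\tau_*^2\le(r+1)\epsilon^2/\sqrt{1-\delta^2}$. Here $r+1$ can be replaced by $r$ when $\kappa=\cot(\pi/2r)$. Thus (1.3) is optimal up to a factor $1+O(\delta^2)$ for these $\kappa$, and up to a factor $1+O(\delta^2+1/\kappa)$ in general.

A random initial vector does not prevent this failure. Let $\mu_k>0$ be the squared component of $e_1$ along the eigenvector of $A^TA$ for $\lambda_k$. Form a diagonal matrix in which $\sqrt{\lambda_k}$ is repeated $\lceil R\mu_k\rceil$ times.

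As $R\to\infty$, the spectral weights of a normalized Gaussian vector converge in probability to the $\mu_k$. The numbers $\rho_0,\dots,\rho_{r-1}$ depend continuously on these weights, and still $x_r=0$. Hence, under (5.1), LSQRNS reports full column rank with probability tending to one, although $\epsilon$ is a singular value.

For instance, $\kappa=10^4$ and $\epsilon=10^{-12}$ give $r=15707$, and the tolerance $\tau=100\,\epsilon$ fails.

## 6. Conclusions

We have replaced the conditional convergence bound for LSQRNV by sharp bounds that need only a singular value gap and a nonzero initial component in the numerical null space. The best iterate matches the best Krylov vector within a factor $\sqrt2$ until it reaches the accuracy $\kappa\epsilon$. It does so within $K(\kappa\epsilon/\sqrt2)$ steps.

The residual criterion is guaranteed to be met for $\tau\ge\tau_*$, and this threshold is asymptotically optimal. The shifted recurrence (4.7) works for all $\tau\ge\epsilon$ with the same vector operations.

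All results assume exact arithmetic. Their extension to floating-point computation without reorthogonalization remains open.
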